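# The Price of Uniform Marginals for Pólya-Tree-Like Priors on Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pólya trees, and their extensions with random partitions and hidden states, have posteriors that are computed exactly by a recursion over states. We prove that such a prior cannot both be supported on copulas and learn at a polynomial rate, unless its number of states is exponential in a power of the sample size $N$. The result assumes a bounded number of children per split, and allows arbitrary Borel cells and arbitrary laws for the splitting weights.

With polynomially many states, the worst-case average Kullback–Leibler prediction risk over $\beta$-Hölder copula densities is at least of order $(\log N)^{-2\beta-3}$. For each sequence of such priors, a single infinitely differentiable copula is learned more slowly than every power of $N$. When the cells are boxes and $\beta\le1$, the best attainable risk has exact order $(\log N)^{-2\beta}$ in every dimension $d\ge2$. Polynomial rates return if either the exact marginals or the recursion is given up.

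KEY WORDS: copula, Pólya tree, nonparametric Bayes, conjugacy, lower bound

## 1. INTRODUCTION

A copula is a distribution on the unit cube with uniform marginals. It carries the dependence structure of a continuous random vector, so a nonparametric Bayesian analysis of dependence calls for a prior on copulas. Ning and Shephard (2017) looked for one among Pólya trees, in order to have a conjugate posterior and avoid MCMC.

They compared two constructions. The prior of Dortet-Bernadet (2005) produces true copulas but is badly biased. Their own Dirichlet-based Pólya tree (D-P tree) is flexible, and its simulated error decays like a power of $N$, but its draws are not copulas. They left this marginal bias as an open problem.

In this article we ask whether any enrichment of the Pólya tree can have all three properties: exact marginals, a tractable posterior recursion and a polynomial rate. One might tie weights together, add latent states, randomize the partition, or use cells of unusual shape. We allow all of these at once, with a bounded number of children per split, and show that the answer is no.

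The table gives the order of the best worst-case prediction risk over $\beta$-Hölder copula densities, for $\beta\le1$. Tree priors are allowed $N^A$ states, for any fixed $A\ge1$.

| Class of priors | Best worst-case risk |
|---|---|
| Tree priors, marginals unconstrained | at most $(\log N/N)^{2\beta/(2\beta+d)}$ |
| All priors on copulas | at most $(\log N/N)^{2\beta/(2\beta+d)}$ |
| Tree priors on copulas, box cells | exactly $(\log N)^{-2\beta}$ |
| Tree priors on copulas, arbitrary cells | at least $(\log N)^{-2\beta-3}$ |

Earlier work treats the two requirements separately. Without marginal constraints, suitable Pólya trees attain minimax or near-minimax rates (Castillo 2017; Castillo and Mismer 2021; Castillo and Randrianarisoa 2022). Priors with exact marginals have been built from doubly stochastic matrices (Guillotte and Perron 2012) and from mixtures (Wu, Wang and Walker 2014), and are fitted by MCMC. Khaled and Kohn (2017) showed that mixtures of several standard families cannot approximate all copulas. We know of no earlier rate lower bound for tree priors on copulas as a class.

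The closest arguments come from circuit complexity, since the likelihood of a tree prior is a sum-product network (Poon and Domingos 2011). Exponential lower bounds are known for monotone computation of the permanent (Jerrum and Snir 1982), for representing particular discrete distributions (Martens and Medabalimi 2014), and for approximate dynamic programming (Jukna and Seiwert 2020). We borrow the balanced decomposition of Valiant, Skyum, Berkowitz and Rackoff (1983). Two further difficulties arise here: a cell may spread thinly over the whole cube, and the number of states may far exceed the sample size.

Section 2 fixes notation and recalls the two earlier constructions. Section 3 defines tree priors and shows what uniform marginals force on them. Section 4 gives the lower and upper bounds. Section 5 discusses normalization and the limits of the results, and Section 6 concludes. The longer proofs are in the Appendix.

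## 2. PÓLYA-TREE-LIKE PRIORS ON COPULAS

### 2.1 Notation

Let $I=[0,1]^d$ with $d\ge2$, and write $|B|$ for volume. We observe i.i.d. $Y_1,\dots,Y_N$ from a copula $C$ with density $c$. For $\beta>0$, let $\mathcal C^\beta$ be the set of copula densities with $\|c-1\|_{C^\beta}\le1/2$. This is the usual Hölder norm (Lipschitz when $\beta=1$), so $1/2\le c\le3/2$.

For a prior $\Pi$, let $m_N=\int P^N\,\Pi(dP)$ and
$$R_N(\Pi,c)=\frac1N D_{KL}(C^N\|m_N).$$
For a prior on densities, the chain rule gives
$$R_N=\frac1N\sum_{n=0}^{N-1}\mathrm E\,D_{KL}(c\|\hat p_n),$$
where $\hat p_n$ is the posterior mean density after $n$ observations. Thus $R_N$ is the average risk of one-step-ahead prediction. We say that $\Pi$ is a prior *on copulas* if $P$ has uniform marginals almost surely.

### 2.2 Two Earlier Constructions

A Pólya tree (Lavine 1992) divides the mass of each cell among its children by independent random weights. For $d=2$, both earlier constructions split each dyadic square into four.

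Dortet-Bernadet gives weight $Z/2$ to each diagonal child and $(1-Z)/2$ to each of the others, with $Z$ Beta distributed. The marginals are then uniform, but so are the conditional marginals in every dyadic square, which excludes most copulas. The D-P tree gives the four children Dirichlet weights. This removes the restriction and loses the marginals.

## 3. OUR APPROACH: TREE PRIORS WITH STATES

### 3.1 The Class of Tree Priors

Fix an integer $b\ge2$. Throughout, $\kappa$ and $K$ are positive constants that depend only on $d$, $b$ and $\beta$, and may change from line to line.

**Definition 1.** A *tree prior of size $s$* has states $g=1,\dots,s$ and nonempty Borel cells $B_g\subset I$, with $B_1=I$. Each state makes an independent random draw and defines a probability measure $P_g$ on $B_g$ in one of three ways.

- At a *fixed leaf*, $P_g$ is a given measure.
- At a *free leaf*, $P_g$ is random with an arbitrary law.
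- A *splitting state* draws, from an arbitrary joint law, children $h_1,\dots,h_j>g$ whose cells partition $B_g$, with $1\le j\le b$, together with probability weights $Z_1,\dots,Z_j$. Then $P_g=\sum_iZ_iP_{h_i}$.

The prior is the law of $P=P_1$. It is *finite* if it has no free leaves. It has *resolution $N$* if every free leaf has volume at most $1/N$.

Several states may share a cell, which is how latent variables enter. An infinite tree is covered by declaring its small cells to be free leaves, so nothing is assumed about the prior inside them.

At resolution $N$, the following priors all have size polynomial in $N$:

- the two priors of Section 2.2, and spike-and-slab trees (Castillo and Mismer 2021);
- optional Pólya trees with midpoint cuts (Wong and Ma 2010);
- dyadic trees with finitely many hidden Markov states (Ma 2017);
- mixtures of polynomially many of these.

### 3.2 Conjugacy and Posterior Updating

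Suppose that the leaves have densities. Let $n_g$ be the number of observations in $B_g$, and let $L_g=\mathrm E\prod_{Y_n\in B_g}p_g(Y_n)$. Children have disjoint cells, so their measures are independent, and
$$L_g=\mathrm E\prod_i Z_i^{n_{h_i}}L_{h_i}.$$
The posterior is again a tree prior on the same states, with each draw reweighted by its integrand. This is the recursion used for the examples above. It computes one number per state, so $s$ measures its cost.

### 3.3 The Effect of Uniform Marginals

**Proposition 1 (Rigidity).** *In a tree prior on copulas, some states can be turned into fixed leaves, without changing the prior, so that every $P_g$ has nonrandom marginals.*

*Proof.* Call $g$ active if, with positive probability, it occurs in the realized tree and $\zeta=P(B_g)>0$. Turning the other states into fixed leaves almost surely does not change $P$.

Let $g$ be active. On the event just described, $P=P'+\zeta P_g$, where $P'$ is the restriction of $P$ to $I\setminus B_g$. This event, and on it $\zeta$ and $P'$, are determined by the draws at states that precede $g$ or have cells disjoint from $B_g$. Those draws are independent of $P_g$. Since $P$ has uniform marginals, they also determine the marginals of $P_g$. By Fubini's theorem these marginals are almost surely constant. $\square$

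We always use this representation. A state must therefore encode the entire marginal distributions of its cell.

## 4. PROPERTIES OF TREE PRIORS ON COPULAS

### 4.1 A Lower Bound for Arbitrary Cells

Our main result bounds both the posterior draws and the predictions.

**Proposition 2 (Logarithmic barrier).** *Let $\beta>0$, and let $\Pi$ be a tree prior on copulas of size $s$, with at most $b$ children per split.*

*(a) If $\Pi$ is finite, there is $c\in\mathcal C^\beta$ such that, $\Pi$-almost surely,*
$$d_{TV}(P,C)\ge\kappa(\log 2s)^{-\beta-3/2}.$$

*(b) If $\Pi$ has resolution $N\ge2$, there is $c\in\mathcal C^\beta$ such that*
$$R_N(\Pi,c)\ge\frac{\kappa}{(\log sN)^{2\beta+1}(\log N)^2}-\frac{K\log sN}{N}.$$

Part (a) applies to posterior draws at every sample size. Part (b) shows that averaging over the posterior does not repair the damage. A polynomial rate over $\mathcal C^\beta$ thus requires $\log s$ to be a positive power of $N$.

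For the proof, we perturb the independence copula by random signs on a $k\times k$ grid, with $k$ logarithmically large. If a region meets many rows or columns of the grid unevenly, its marginals reveal about $k$ bits of the signs. By rigidity, the states cannot match that many possibilities.

A tree could try to use only regions that are even on most rows and columns. We show that the median of a region's grid weights is then almost additive, so the even spread persists down to the leaves. But a fixed or very small leaf that is spread over the whole grid cannot fit the signs.

The difficult copula need not change with $N$, and it can be infinitely smooth.

**Proposition 3 (One smooth copula).** *For each $N\ge2$, let $\Pi_N$ be a tree prior on copulas with resolution $N$, at most $b$ children per split and size $s_N$, where $\log s_N\le N^{o(1)}$. There is an infinitely differentiable copula density $c$, with $1/2\le c\le3/2$, such that $N^\eta R_N(\Pi_N,c)\to\infty$ for every $\eta>0$.*

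### 4.2 The Exact Rate for Boxes

The cells used in practice are boxes, that is, products of intervals. For these the trade-off can be determined exactly.

**Proposition 4 (Box cells).**

*(a) Let $\beta>0$. Let $\Pi$ be a tree prior on copulas of size $s$, whose cells are boxes and whose free leaves have volume at most $2^{-d}$. There is $c\in\mathcal C^\beta$ such that*
$$d_{TV}(P,C)\ge\kappa(\log 2s)^{-\beta}\ \text{ a.s.},\qquad R_N(\Pi,c)\ge\kappa(\log 2s)^{-2\beta}-\frac{2\log s}{N}\ \text{ for all }N.\tag{1}$$

*(b) Let $\beta\le1$. For every $s$ there is a finite tree prior on copulas, with box cells and size at most $s$, with the following property. Every $c\in\mathcal C^\beta$ is uniformly within $K(\log 2s)^{-\beta}$ of an atom of the prior, and*
$$R_N(\Pi,c)\le K(\log 2s)^{-2\beta}+\frac{K(\log 2s)^d(\log\log 3s)^{d+1}}{N}.$$

For $s=N^A$ and $\beta\le1$, the two parts give the exact order $(\log N)^{-2\beta}$. They also show that box trees reach the usual nonparametric rate $N^{-2\beta/(2\beta+d)}$ precisely when $\log s$ reaches $N^{1/(2\beta+d)}$, up to logarithmic factors.

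Cells of other shapes do help, so the general case cannot be reduced to boxes.

**Proposition 5 (Interlaced cells).** *Let $d=2$ and $\beta\le1$. For all large $s$ there is a finite tree prior on copulas of size at most $s$ such that, for all $c\in\mathcal C^\beta$,*
$$R_N(\Pi,c)\le K\Big(\frac{\log\log s}{\log s}\Big)^{2\beta+1}+\frac{(\log s)^K}{N}.$$

### 4.3 Beyond Trees

For a fixed cut of the cube, the obstruction does not depend on how the prior is represented. Let $B=\{u\in I:u_1\le1/2\}$. Let $\Gamma_n$ be the prior predictive law of $2n$ observations, given that the first $n$ fall in $B$ and the others outside $B$.

**Proposition 6 (Rank across a cut).** *Let $\beta>0$, and let $\Pi$ be any prior on copulas. Suppose that, for some $n\ge K(\log 2s)^{2\beta+1}$, we have $\Gamma_n=\sum_{j=1}^s\alpha_j\otimes\alpha_j'$ with finite signed measures $\alpha_j$ on $B^n$ and $\alpha'_j$ on $(I\setminus B)^n$. Then (1) holds for some $c\in\mathcal C^\beta$.*

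This covers exact likelihood computations that summarize each half of the cube by a vector of length $s$ and then take an inner product. Subtraction is allowed, and the calculations within each half are unrestricted.

## 5. DISCUSSION

### 5.1 Copula Normalizing

The barrier arises only from the combination of requirements. The following standard calculation makes this precise. Call a density *checkerboard* if it is constant on the cubes of side $1/k$, where $k=2^M$.

**Proposition 7 (Dropping one requirement).** *Let $\beta\le1$ and $k\asymp(N/\log N)^{1/(2\beta+d)}$. Each of the following has average prediction risk $O\{(\log N/N)^{2\beta/(2\beta+d)}\}$, uniformly over $\mathcal C^\beta$:*

1. *the uniform prior on checkerboard densities, which is a D-P tree of size at most $2k^d$;*
2. *the uniform prior on checkerboard copulas;*
3. *the predictor that replaces the posterior mean $\hat p_n$ of item 1 by the checkerboard copula $\hat c_n$ minimizing $D_{KL}(\cdot\|\hat p_n)$.*

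*Proof.* The checkerboard average $\bar c$ of $c$ is a copula density with $D_{KL}(c\|\bar c)\le Kk^{-2\beta}$. Let $\mathcal K$ be the convex set in item 1 or 2, and let $t=1/(N+1)$. The set $(1-t)\bar c+t\mathcal K$ has prior mass at least $t^{k^d}$, and its members are at least $(1-t)\bar c$. Hence
$$R_N\le Kk^{-2\beta}+\frac{k^d\log(N+1)+1}{N}.$$
For item 3, the Pythagorean inequality of Csiszár (1975) gives $D_{KL}(\bar c\|\hat c_n)\le D_{KL}(\bar c\|\hat p_n)$. Add $D_{KL}(c\|\bar c)$ to both sides. $\square$

Ning and Shephard update a tree first and normalize its marginals afterwards. These results support that order. With the normalization of item 3, which is iterative proportional fitting, the correction cannot increase the risk. Building the constraint into a tree of polynomial size loses the polynomial rate.

### 5.2 Limits of the Results

The lower bounds concern exact recursions and exactly uniform marginals. They do not rule out efficient Monte Carlo methods; the posterior in item 2, for example, is log-concave. Definition 1 also excludes mixtures of overlapping components, in which each observation has its own latent label.

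The best exponent for arbitrary cells remains open. For $d=2$, $\beta\le1$ and polynomial size, the power of $1/\log N$ in the optimal risk lies between $2\beta+1$ and $2\beta+3$.

## 6. CONCLUSION

Uniform marginals force every state of a tree prior to encode the marginal distributions of its cell. With bounded branching, no choice of cells, weights or latent states avoids this cost: a polynomial learning rate needs a number of states that is exponential in a power of $N$. The bias of Dortet-Bernadet's prior and the non-uniform marginals of the D-P tree reflect this one obstruction.

# APPENDIX

## A. DEFINITIONS AND TOOLS

For finite measures, let $\rho(F,F')=\int\sqrt{dF\,dF'}$ be the Hellinger affinity, and let $|F|$ be the total mass. The affinity is increasing and subadditive in each argument, and multiplicative over products. For probability measures, $D_{KL}\ge-2\log\rho$.

We use Talagrand's (1995) inequality in the following form. If $f$ is convex and $L$-Lipschitz, and $\sigma$ is a vector of independent uniform signs, then
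$$\Pr\{|f(\sigma)-\mathrm Ef(\sigma)|\ge x\}\le Ke^{-\kappa x^2/L^2},$$
with absolute constants.

**Lemma 1.** *Let $U$ be a matrix of operator norm at most $1$, with $r$ rows, each of norm at least $1/2$. For every affine subspace $V\subset\mathbb R^r$ of dimension at most $2$,*
$$\Pr\Big\{\inf_{z\in V}\|U\sigma-z\|_1\le r/16\Big\}\le Ke^{-\kappa r}.$$

*Proof.* For fixed $z$, the function $\|U\sigma-z\|_1$ is convex and $\sqrt r$-Lipschitz. For a row $U_i$, symmetry and the bound $\mathrm E(U_i\sigma)^4\le3\|U_i\|^4$ give
$$\mathrm E|U_i\sigma-z_i|\ge\mathrm E|U_i\sigma|\ge\|U_i\|/\sqrt3\ge1/4.$$
Thus $\Pr\{\|U\sigma-z\|_1\le r/8\}\le Ke^{-\kappa r}$. Likewise, $\Pr\{\|U\sigma\|_1>2r\}\le Ke^{-\kappa r}$.

The set $V\cap\{\|z\|_1\le3r\}$ has an $(r/16)$-net in $\ell^1$ whose size is bounded by an absolute constant. A union bound over this net finishes the proof. $\square$

Let $\mathrm{Po}_B$ be the law of the Poisson process on $B$ with intensity $Nc$.

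**Lemma 2.** *Let $c\le2$. Let $a:I\to[-1,1]$ vanish outside $B$, with $D=\int ac>0$. Let $F$ be a finite measure that is a mixture of laws of i.i.d. samples, each from a distribution $Q$ with $\int a\,dQ\le0$. Then*
$$\rho(\mathrm{Po}_B,F)^2\le|F|\exp\{-ND^2/(16|B|)\}.$$
*The same bound holds with $C^N$ in place of $\mathrm{Po}_B$.*

*Proof.* Put $\theta=D/(8|B|)\le1/4$, and let $G=\prod_y\{1+\theta a(y)\}$, the product being over the sample. Then $\int G\,dF\le|F|$. Under either true law,
$$\mathrm E\,G^{-1}\le\exp\Big\{N\int\Big(\frac1{1+\theta a}-1\Big)c\Big\}\le\exp\{N(-\theta D+4\theta^2|B|)\}.$$
By the Cauchy–Schwarz inequality, $\rho^2\le\mathrm E\,G^{-1}\int G\,dF$. $\square$

Put $\eta_0=1/\{16(b+2)\}$. For a $k\times k$ matrix $X$, define two numbers.

- The median $t(X)$ is the $\lceil k^2/2\rceil$-th largest entry.
- The unevenness $\omega(X)$ is the $\lceil\eta_0k\rceil$-th largest standard deviation among the rows, or among the columns, whichever is greater.

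**Lemma 3.** *If $X=X_1+\dots+X_j$ with $j\le b+1$, then*
$$t(X)\le\sum_it(X_i)+\frac{6}{\sqrt{\eta_0}}\Big\{\omega(X)+\sum_i\omega(X_i)\Big\}.$$

*Proof.* Consider any one of these matrices, and put $w=\omega/\sqrt{\eta_0}$. Call an entry regular if it is within $w$ of both its row mean and its column mean. At most $\eta_0k$ rows and $\eta_0k$ columns have standard deviation above $\omega$. By Chebyshev's inequality in the other rows and columns, at most a fraction $4\eta_0$ of the entries are irregular.

Choose a column $j_0$ with at most $4\eta_0k$ irregular entries. If both $(i,j')$ and $(i,j_0)$ are regular, then entry $(i,j')$ is within $3w$ of the mean of column $j_0$. This holds for all but a fraction $8\eta_0<1/2$ of the entries. These entries are therefore within $6w$ of the median.

There are at most $b+2$ matrices, and $8\eta_0(b+2)<1$. Hence some position is within $6w$ of the median in every matrix, each with its own $w$. Evaluate $X=\sum_iX_i$ at that position. $\square$

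## B. PROOFS

### B.1 Proof of Proposition 2

**Step 1: a random copula.** Fix a smooth nonzero $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$. For $k\ge2$ and $1\le i,j\le k$, put
$$\varphi_{ij}(u)=\varphi(ku_1-i+1)\,\varphi(ku_2-j+1).$$
Let $\sigma$ be a $k\times k$ matrix of independent uniform signs. Let $H$ be the orthogonal projection of $\mathbb R^k$ onto the vectors with sum zero. Define
$$f_\sigma=\sum_{i,j}(H\sigma H)_{ij}\,\varphi_{ij},\qquad c_\sigma=c_0+\varepsilon f_\sigma,$$
where $c_0$ is any copula density with values in $[1/2,3/2]$, and $0<\varepsilon\le1/8$.

The rows and columns of $H\sigma H$ sum to zero, and $|f_\sigma|\le4$. So $c_\sigma$ is a copula density bounded by $2$. Also $\|f_\sigma\|_{C^\beta}\le Kk^\beta$, so $c_\sigma\in\mathcal C^\beta$ when $c_0=1$ and $\varepsilon=\kappa k^{-\beta}$. With these choices and $k=\lceil K\log sN\rceil$, part (b) follows from the next lemma.

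**Lemma 4.** *Let $\Pi$ be as in part (b), let $\ell=\log sN$, and let $k\ge K\ell$. With probability at least $1-N^{-2}$ over $\sigma$,*
$$N R_N(\Pi,c_\sigma)\ge\frac{\kappa N\varepsilon^2}{k(\log N)^2}-K\ell.$$
*The constants depend only on $b$.*

Steps 2 and 3 serve both parts. Step 4 proves (a), and Steps 5–7 prove Lemma 4.

**Step 2: pieces.** A *piece* $S$ is one of the following:

- a state $g$, with region $B_S=B_g$;
- a pair $(g,h)$ such that $h$ can occur in the tree grown from $g$, with region $B_S=B_g\setminus B_h$. We allow $h=g$.

There are at most $2s^2$ pieces. A realized tree decomposes a piece of positive volume, other than a leaf, as follows.

- For a state $g$, the states of its subtree with volume above $|B_g|/2$ form a path. Let $v$ be the last of them. If $v$ is a leaf, the parts are $(g,v)$ and $v$. Otherwise they are $(g,v)$ and the children of $v$.
- For a pair $(g,h)$, let $v$ be the last state on the path from $g$ to $h$ with volume above $(|B_g|+|B_h|)/2$. Let its children be $h_1,\dots,h_j$, with $h_1$ on the path. The parts are $(g,v)$, $(h_1,h)$ and $h_2,\dots,h_j$.

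In both cases there are at most $b+1$ parts, and their regions partition $B_S$. A piece has at most $s(s+1)^b$ possible decompositions.

Given $\tau>0$, a *decomposition tree* starts at the root and decomposes every piece that is not a leaf and has volume above $\tau$. The undecomposed pieces are called *final*. An *antichain* is a family of pieces none of which descends from another. Its regions are disjoint.

Every part of a state, other than a leaf, has at most half its volume. So does every part of a pair that is itself a pair. Along a chain of decomposed pieces, the volume therefore halves at least every two steps. Consequently:

(∗) For each $\theta>0$, the decomposed pieces with volume in $(\theta,2\theta]$ form at most two antichains. At most $4/\theta$ decomposed pieces have volume above $\theta$.

Attach to a piece the matrix $X_{ij}=k^2\int_{B_S}\varphi_{ij}$, and write $t(S)$ and $\omega(S)$ for its median and unevenness. The entries are nonnegative with mean at most $|B_S|$, so $t(S)\le2|B_S|$. At the root, all entries equal $t_0=(\int\varphi)^2$ and $\omega=0$. Summing Lemma 3 over a decomposition tree gives
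$$t_0\le\sum_{S\text{ final}}t(S)+K\sum_{S\ne\text{root}}\omega(S).\tag{2}$$

**Step 3: certificates.** A *certificate* for $S=g$ or $S=(g,h)$ is a function $a:B_S\to[-1,1]$ such that $\int_{B_S}a\,dP_g=0$ almost surely. For a pair, this is required only on the event that $h$ occurs below $g$.

We claim that, with probability at least $1-Ks^2e^{-\kappa k}$, every piece has a certificate with
$$\int ac_\sigma\ge\kappa\varepsilon\,\omega(S)/\sqrt k,\tag{3}$$
and every fixed leaf has one with
$$\int ac_\sigma\ge\varepsilon\,t(S)/32.\tag{4}$$

For (3), assume that $\omega=\omega(S)>0$ and, by symmetry, that it is attained by the rows. Divide the first coordinate into $k$ equal bins. The restriction of $P_g$ to $B_S$ is $P_g$ or $P_g-\zeta P_h$, for a scalar $\zeta$. By Proposition 1, its vector of bin masses lies in a nonrandom linear space $V_S\subset\mathbb R^k$ of dimension at most $2$.

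Let $\varsigma_i$ be the standard deviation of row $i$ of $X$. Choose $r=\lceil\eta_0k\rceil$ rows with $\varsigma_i\ge\omega$. For these rows write $HX_{i\cdot}=\sqrt k\,\varsigma_i\xi_i$, where $\xi_i$ is a unit vector. The corresponding bin masses of $c_\sigma$ on $B_S$ are
$$\mu_i=\mu_i^0+\varepsilon k^{-2}\sum_jX_{ij}(H\sigma H)_{ij}=\mu_i^0+\varepsilon k^{-3/2}\varsigma_i\,\langle\sigma,He_i\otimes\xi_i\rangle,$$
where $\mu^0$ does not depend on $\sigma$.

The vectors $He_i\otimes\xi_i$ have norm $\sqrt{1-1/k}$, and they are the images of orthonormal vectors under an orthogonal projection. So they form the rows of a matrix $U$ as in Lemma 1. Keep only the chosen coordinates, subtract $\mu^0$ and rescale each coordinate. Lemma 1 then gives
$$\inf_{z\in V_S}\|\mu-z\|_1\ge\varepsilon k^{-3/2}\omega\,r/16,$$
except with probability $Ke^{-\kappa k}$. By duality, this distance equals $a\cdot\mu$ for some $a\in[-1,1]^k$ orthogonal to $V_S$. Viewed as a function of the bin, $a$ is the required certificate.

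For (4), divide the first two coordinates into $k^2$ bins. The bin masses of the fixed measure $P_g$ span a nonrandom line. Repeat the argument on the $r=\lceil k^2/2\rceil$ largest entries of $X$, taking for $U$ the corresponding rows of $H\otimes H$. These rows have norm $1-1/k\ge1/2$, and the distance is at least $\varepsilon k^{-2}t(S)\,r/16$. A union bound over the pieces proves the claim.

**Step 4: proof of (a).** Take $k=\lceil K\log 2s\rceil$, $c_0=1$ and $\varepsilon=\kappa k^{-\beta}$. Fix $\sigma$ satisfying (3) and (4), and let $C$ have density $c_\sigma$.

For a realization $P$, form the decomposition tree of its realized tree with $\tau=t_0/(8s)$. The final regions are disjoint unions of leaf cells, so at most $s$ of them are nonempty. Those of volume at most $\tau$ contribute at most $2s\tau=t_0/4$ to (2). The other final pieces are fixed leaves.

On each piece, $P$ is a multiple of $P_g$. Every certificate therefore satisfies $\int ac_\sigma\le|P-C|(B_S)$. By (∗), each point of $I$ lies in at most $K\log 2s$ pieces. Substituting (3) and (4) in (2) gives
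$$\frac{3t_0}{4}\le\frac K\varepsilon\big(1+\sqrt k\log 2s\big)\,|P-C|(I).$$
This proves (a).

**Step 5: a recursion for affinities.** Regard samples as point configurations. An $n$-sample from $P_g$ can be generated from the top: make the draw at $g$, divide $n$ multinomially among the children, and continue independently in each child. Let $Q_{g,n}$ be its law. Let $Q_{g,n}^{h,n'}$ be the law of the points outside $B_h$, restricted to the event that $h$ occurs and receives $n'$ points. Put
$$F_g=\sum_{0\le n\le N}Q_{g,n},\qquad F_{(g,h)}=\sum_{0\le n'\le n\le N}Q_{g,n}^{h,n'}.$$
These measures have mass at most $N+1$ and do not depend on $\sigma$.

Splitting according to the decomposition and the counts gives
$$Q_{g,n}^{h,n'}=\sum\pi\;Q_{g,n}^{v,\,n_1+\dots+n_j}\otimes Q_{h_1,n_1}^{h,n'}\otimes Q_{h_2,n_2}\otimes\dots\otimes Q_{h_j,n_j}.$$
Here $\pi\le1$ is the probability that $v$ draws these children and gives them these counts. The decompositions of a state give the analogous formula for $Q_{g,n}$. After summing over $n$ and $n'$, each product appears at most once for each decomposition. Hence
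$$F_S\le\sum_{\text{decompositions }(S_i)\text{ of }S}\ \bigotimes_iF_{S_i}.$$

Define $\lambda(S)=-\log\rho(\mathrm{Po}_{B_S},F_S)$, where the Poisson intensity is $Nc_\sigma$. A Poisson process is independent over disjoint regions, so
$$\lambda(S)\ge-\ell,\qquad\lambda(S)\ge\min_{(S_i)}\sum_i\lambda(S_i)-K\ell.\tag{5}$$

Given the draws and the counts $n$ and $n'$, the points in $B_S$ are i.i.d. from the normalized restriction of $P_g$. So Lemma 2 applies to $F_S$ and any certificate. For $k\ge K\ell$, (3) and (4) hold with probability at least $1-N^{-2}/2$. With the convention $0/0=0$, they give
$$\lambda(S)\ge\frac{\kappa N\varepsilon^2\omega(S)^2}{k|B_S|}-\ell\quad\text{for every piece},\tag{6}$$
$$\lambda(S)\ge\frac{\kappa N\varepsilon^2t(S)^2}{|B_S|}-K\ell\quad\text{for every fixed leaf}.\tag{7}$$

**Step 6: small pieces cannot learn the signs.** Put $\tau=k^2/(N\varepsilon^2)\ge1/N$. We show that, with probability at least $1-N^{-2}/2$, (7) also holds for every piece with $|B_S|\le\tau$.

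Write $\mathrm{Po}_\sigma$ for the process on $B_S$. In a common $L^2$ space, the vectors $\sqrt{d\mathrm{Po}_\sigma}$ have a Gram matrix with nonnegative entries. Its norm is at most its largest row sum. Therefore
$$\mathrm E_\sigma\,\rho(\mathrm{Po}_\sigma,F_S)^2\le(N+1)\max_\sigma\mathrm E_{\sigma'}\,\rho(\mathrm{Po}_\sigma,\mathrm{Po}_{\sigma'}).$$
By the Cauchy–Schwarz inequality,
$$\rho(\mathrm{Po}_\sigma,\mathrm{Po}_{\sigma'})=\exp\Big\{-\frac N2\int_{B_S}(\sqrt{c_\sigma}-\sqrt{c_{\sigma'}})^2\Big\}\le\exp\Big\{-\frac{N}{16|B_S|}\Big(\int_{B_S}|c_\sigma-c_{\sigma'}|\Big)^2\Big\}.$$
The last integral equals $\varepsilon k^{-2}\sum_{ij}X_{ij}|(H(\sigma-\sigma')H)_{ij}|$. Apply Lemma 1 to $\sigma'$, with $U$ as in the proof of (4) and $V$ a single point. The integral is at least $\varepsilon t(S)/32$, except with probability $Ke^{-\kappa k^2}$.

Since $N\varepsilon^2t(S)^2/|B_S|\le4N\varepsilon^2\tau=4k^2$, we obtain
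$$\mathrm E_\sigma\,\rho(\mathrm{Po}_\sigma,F_S)^2\le KN\exp\{-\kappa N\varepsilon^2t(S)^2/|B_S|\}.$$
Markov's inequality with the factor $4s^2N^2$, and a union bound, prove the assertion.

**Step 7: proof of Lemma 4.** Fix $\sigma$ for which the conclusions of Steps 5 and 6 hold. Form the decomposition tree at threshold $\tau$, always choosing a decomposition that attains the minimum in (5). Free leaves have volume at most $\tau$, so every final piece satisfies (7). We show that
$$\lambda(\text{root})\ge\frac{\kappa N\varepsilon^2}{k(\log N)^2}-K\ell.\tag{8}$$
If the root is final, this follows from (7). Assume that it is not.

Let $\mathcal A$ be an antichain whose members have parents of volume above $\theta$. By (∗), its members have at most $4/\theta$ proper ancestors in total, and $\#\mathcal A\le4(b+1)/\theta$. Apply (5) at these ancestors, and use $\lambda\ge-\ell$ for the resulting pieces outside $\mathcal A$. This gives
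$$\lambda(\text{root})\ge\sum_{S\in\mathcal A}\lambda(S)-K\ell/\theta.\tag{9}$$
The regions in $\mathcal A$ are disjoint, so $\sum_{\mathcal A}x_S^2/|B_S|\ge(\sum_{\mathcal A}x_S)^2$ for $x_S=t(S)$ and for $x_S=\omega(S)$. By (2), one of two cases occurs.

*Case 1: $\sum_{\text{final}}t(S)\ge t_0/2$.* Take the final pieces as $\mathcal A$, with $\theta=\tau$. Then (7) and (9) give
$$\lambda(\text{root})\ge N\varepsilon^2(\kappa-K\ell/k^2).$$
This implies (8) when $k/\ell$ exceeds a large constant.

*Case 2: $\sum_{S\ne\text{root}}\omega(S)\ge\kappa$.* Let $J=\lceil\log_2(1/\tau)\rceil\le\log_2N$. For $0\le j<J$, the pieces whose parent has volume in $(2^j\tau,2^{j+1}\tau]$ form at most two antichains. Since $\sum_j(2^{-j/2}+1/J)\le5$, one of these antichains satisfies
$$\sum_{S\in\mathcal A}\omega(S)\ge\kappa\,(2^{-j/2}+1/J).$$
Now (6) and (9), with $\theta=2^j\tau$, give
$$\lambda(\text{root})\ge\frac{N\varepsilon^2}{k}\Big\{\kappa\,(2^{-j}+J^{-2})-\frac{K\ell}{k}\,2^{-j}\Big\}.$$
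When $k/\ell$ exceeds a large constant, the terms in $2^{-j}$ have a nonnegative sum, and (8) follows.

Finally, the Poisson process on $I$ has exactly $N$ points with probability at least $1/(e\sqrt N)$. Both $C^N$ and $m_N$ are exchangeable, so their affinity is unchanged when the order of the points is forgotten. Thus
$$\rho(C^N,m_N)\le(e\sqrt N)^{1/2}e^{-\lambda(\text{root})}.$$
Together with (8) and $D_{KL}\ge-2\log\rho$, this proves Lemma 4. $\square$

### B.2 Proof of Proposition 3

Let $k_N$ be the smallest power of two that is at least $K\log(s_NN)$, with $K$ from Lemma 4. Then $k_N\to\infty$ and $k_N=N^{o(1)}$. For each value $k$ taken by this sequence, let $N_k$ be the first index at which it is taken, and put
$$\varepsilon_k=\exp\big(-\sqrt{\log k\,\log N_k}\big).$$
Since $\log k=o(\log N_k)$, the numbers $\varepsilon_k$ decay faster than every power of $k$. On the other hand,
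$$\varepsilon_{k_N}\ge\exp\big(-\sqrt{\log k_N\log N}\big)=N^{-o(1)}.$$

Choose $k_0$ so that $\sum_{k\ge k_0}\varepsilon_k\le1/8$. With independent sign matrices $\sigma^{(k)}$, set
$$c=1+\sum_{k\ge k_0}\varepsilon_kf_{\sigma^{(k)}}.$$
This is an infinitely differentiable copula density with values in $[1/2,3/2]$.

For each large $N$, condition on all the matrices except $\sigma^{(k_N)}$, and apply Lemma 4 with the remaining terms as $c_0$. The failure probabilities $N^{-2}$ are summable. So almost surely $R_N(\Pi_N,c)\ge N^{-o(1)}$ for all large $N$. $\square$

### B.3 Proof of Proposition 4(a)

Starting from the root, follow the child of largest volume until the box has a side of length at most $1/2$, or a leaf is reached. A leaf with all sides longer than $1/2$ must be fixed. In that case replace its box by one half of it.

In this way we obtain a list of at most $s$ boxes. Each has volume at least $v_0=2^{-d}/b$ and a side of length at most $1/2$. Almost surely there is a listed box on which the marginals of $P$ are proportional to nonrandom measures attached to that entry of the list.

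Fix a smooth nonzero $\chi$ supported in $(0,1)$, with $\int\chi=0$, and put $\chi_i(x)=\chi(kx-i+1)$. With independent signs, and with $u_{d+1}=u_1$, let
$$c(u)=1+\varepsilon\sum_{j=1}^d\sum_{i=1}^k\chi_i(u_{j+1})\big(\sigma_{ji}\cos2\pi u_j+\sigma'_{ji}\sin2\pi u_j\big).$$
Then $c\in\mathcal C^\beta$ for $\varepsilon=\kappa k^{-\beta}$.

Take a listed box $B$ whose $j$-th side is short. The mean of $e^{2\pi\mathrm iu_j}$ over that side has modulus at least $2/\pi$. So the cosine, say, has a mean of modulus at least $\sqrt2/\pi$. Side $j+1$ contains $r\ge v_0k-2$ of the grid intervals. For these intervals,
$$\int_B\operatorname{sign}\chi_i(u_{j+1})\,c(u)\,du=\mu_i^0+\gamma\sigma_{ji},\qquad|\gamma|\ge\kappa\varepsilon/k,$$
where $\mu^0$ does not involve the signs $(\sigma_{ji})_i$. For every $P$ matching this entry, the same integrals against $P$ lie on a fixed line through the origin.

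Take $k=\lceil K\log 2s\rceil$. Apply Lemma 1 conditionally on the other signs, with $U$ the identity, and take a union bound over the list. By duality, for some choice of signs every entry has a function $a$ such that $|a|\le1$, $\int ac\ge\kappa\varepsilon$, and $\int a\,dP=0$ for all $P$ matching that entry. This gives the total variation bound.

Now split $m_N$ into at most $s$ terms according to the matching entry. Lemma 2 gives $\rho(C^N,m_N)\le se^{-\kappa N\varepsilon^2}$, which proves the risk bound. $\square$

### B.4 Proof of Proposition 4(b)

**A general construction.** Let $\mathcal N$ be a finite set of positive checkerboard copula densities of order $k=2^M$. Suppose that, for each dyadic cube $B$ of side $2^{-m}$, the tuple of marginals of $p1_B$ takes at most $e^{A_m}$ values as $p$ ranges over $\mathcal N$.

Take as states the pairs consisting of a cube and one such tuple. A state chooses uniformly among all assignments of states to its $2^d$ subcubes whose marginals add up to its own. The weights are the corresponding ratios of masses. Cubes of side $1/k$ are uniform fixed leaves.

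By backward induction, each $P_g$ has the normalized marginals recorded in $g$. So the prior is on copulas. It satisfies
$$\text{size}\le\sum_{m\le M}2^{dm}e^{A_m},\qquad\Pi(\{p\})\ge\exp\Big(-\sum_{m\le M}2^{dm}A_m\Big)\quad(p\in\mathcal N).\tag{10}$$
If $b<2^d$, perform each split by successive halvings, recording the chosen assignment in the intermediate states. This multiplies the logarithm of the size by at most a constant. In all cases,
$$R_N(\Pi,c)\le D_{KL}(c\|p)-N^{-1}\log\Pi(\{p\}).\tag{11}$$

**The set $\mathcal N$.** Expand the checkerboard average of $c\in\mathcal C^\beta$ in tensor Haar functions, indexed by levels $l\in\{0,\dots,M\}^d$. The $i$-th factor is $1$ if $l_i=0$. Otherwise it is a $\pm1$-valued Haar function on a dyadic interval of length $2^{1-l_i}$.

Write $l^*=\max_il_i$ and $|l|=\sum_il_i$. The nonconstant coefficients are bounded by $K2^{-\beta l^*}$. Those with exactly one nonconstant factor vanish, because $c$ is a copula density. Round each nonconstant coefficient toward zero to a multiple of
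$$\Delta_l=k^{-\beta}\,2^{-(M-l^*)}\,2^{-(|l|-l^*)}.$$
Functions with the same $l$ have disjoint supports, and $\sum_l\Delta_l\le d2^dk^{-\beta}$. So the result $p$ satisfies $\|p-c\|_\infty\le Kk^{-\beta}$. For large $k$ it is a copula density with $p\ge1/4$ and $D_{KL}(c\|p)\le Kk^{-2\beta}$. Let $\mathcal N$ consist of all such $p$.

The logarithm of the number of possible values of a coefficient is at most $K\{1+(M-l^*)+(|l|-l^*)\}$. For a cube $B$ of side $2^{-m}$, the $i$-th marginal of $p1_B$ involves only levels with $l_j\le m$ for all $j\ne i$. At each such level it involves at most $2^{(l_i-m)_+}$ coefficients. Therefore we may take
$$A_m=K(m+1)^{d-1}\sum_{n=0}^M2^{(n-m)_+}(1+M-n+m)\le K(m+1)^{d+1}2^{M-m}.$$

By (10), the size is at most $e^{Kk}$, and $-\log\Pi(\{p\})\le Kk^dM^{d+1}$. Take the largest $k=2^M$ with $e^{Kk}\le s$, and apply (11). For bounded $s$, use the independence copula and enlarge $K$. $\square$

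### B.5 Proof of Proposition 5

Let $k=2^M$, and let $q$ be the smallest power of two with $q\ge\max(k,k^{1/(2\beta)})$. Choose distinct elements $a_1,\dots,a_k$ of the field $\mathbb F_q$.

Divide $[0,1]$ into $k$ equal strata, each stratum into $q$ intervals, and each interval into $q$ subintervals. Index the last two divisions by $\mathbb F_q$. For $z=(x,y)\in\mathbb F_q^2$, let $J_z$ be the union of the subintervals $(j,\,x+a_jy,\,y)$ for $j=1,\dots,k$. The sets $J_z$ partition $[0,1]$. For uniform $z$, the interval indices $x+a_jy$ are uniform and pairwise independent.

Let $\bar c$ be the checkerboard average of $c$ of order $kq$, so that $\|\bar c-c\|_\infty\le Kk^{-\beta-1/2}$. On a block $J_z\times J_{z'}$, its values form a $k\times k$ matrix $W$.

For uniform $z'$, a row mean of $W$ has expectation $1$. It is an average of $k$ pairwise independent variables, each of range at most $Kk^{-\beta}$. Its deviation from $1$ is therefore at most $Kk^{-\beta}$, and has mean square at most $Kk^{-2\beta-1}$. The same holds for column means.

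On each block, replace $W$ by $1+HWH$, whose row and column means are all $1$. Round the entries outside the last row and column to multiples of $k^{-4}$, and restore the sums using that row and column. The rounding changes each entry by at most $k^{-2}$. For large $k$, the resulting density $p$ takes values in $[1/4,2]$, and
$$D_{KL}(c\|p)\le4\|c-p\|_2^2\le Kk^{-2\beta-1}.$$

The prior first gives equal mass to the $q^4$ blocks, by deterministic binary splits. Identify each block with the unit square by joining and rescaling its subintervals. In each block, use the general construction of B.4, with $\mathcal N$ the set of all matrices with unit row and column means whose entries are multiples of $k^{-4}$ in $[1/4,2]$.

Every draw is a copula, and we may take $A_m=Kk\log k$. The total size is at most $e^{Kk\log k}$, and $-\log\Pi(\{p\})\le k^K$. Take $k\asymp\log s/\log\log s$ and apply (11). $\square$

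### B.6 Proof of Proposition 6

Let $\nu$ be the density of the second coordinate under $P$, conditional on $B$. Conditional on $I\setminus B$, that density is $2-\nu$. Put $Tf=2\int_0^1f-f$, so that $\int(2-\nu)\,Tf=\int\nu f$. For Borel sets $A,A'\subset[0,1]^n$, applied to second coordinates,
$$\mathrm E\{\nu^n(A)\,\nu^n(A')\}=\int1_A\otimes T^{\otimes n}1_{A'}\,d\Gamma_n.$$
Hence the variables $\nu^n(A)$ span a space of dimension at most $s$ in $L^2(\Pi)$.

Let $\delta>0$ satisfy $n>8\delta^{-2}\log 4s$. We claim that the $L^1$ support of $\nu$ is covered by $s$ balls of radius $\delta$. Otherwise it contains $\nu_0,\dots,\nu_s$ at pairwise distances above $\delta$. Choose sets $E_{ij}=E_{ji}$ with $|\nu_i(E_{ij})-\nu_j(E_{ij})|>\delta/2$. Let $A_i$ be the event that, for every $j\ne i$, the empirical frequency of $E_{ij}$ is within $\delta/4$ of $\nu_i(E_{ij})$.

The events $A_i$ are disjoint. By Hoeffding's inequality,
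$$\nu_i^n(A_i)\ge1-2se^{-n\delta^2/8}>1/2.$$
So the matrix $(\nu_i^n(A_j))$ is strictly diagonally dominant. The $s+1$ continuous functions $\nu\mapsto\nu^n(A_j)$ are then linearly independent on the support, and hence in $L^2(\Pi)$. This contradiction proves the claim.

With $\chi_i$ as in B.3, take $k=\lceil K\log 2s\rceil$, $\varepsilon=\kappa k^{-\beta}$ and
$$c(u)=1+\varepsilon\sin(2\pi u_1)\sum_i\sigma_i\chi_i(u_2).$$
Its conditional density is $\nu_c=1+(2\varepsilon/\pi)\sum_i\sigma_i\chi_i$. Apply Lemma 1 to the integrals against $\operatorname{sign}\chi_i$. Given any $s$ centers, some $\sigma$ puts $\nu_c$ at distance at least $\kappa_1\varepsilon$ from all of them, for a constant $\kappa_1>0$. Set $\delta=\kappa_1\varepsilon/2$, which the assumption on $n$ permits.

For each ball there is then a function $a_0$ with $|a_0|\le1$ and $\int a_0\nu_c\ge\alpha+\delta$, where $\alpha$ is the supremum of $\int a_0\nu$ over the densities in the ball. Put $a=1_B\{a_0(u_2)-\alpha\}/2$. Then $|a|\le1$ and $\int ac\ge\delta/4$, while $\int a\,dP\le0$ whenever $\nu$ lies in the ball. Both bounds in (1) now follow as in B.3. $\square$

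## REFERENCES

Castillo, I. (2017), "Pólya Tree Posterior Distributions on Densities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 53, 2074–2102.

Castillo, I. and Mismer, R. (2021), "Spike and Slab Pólya Tree Posterior Distributions: Adaptive Inference," arXiv:1911.12106.

Castillo, I. and Randrianarisoa, T. (2022), "Optional Pólya Trees: Posterior Rates and Uncertainty Quantification," arXiv:2110.05265.

Csiszár, I. (1975), "I-Divergence Geometry of Probability Distributions and Minimization Problems," *The Annals of Probability*, 3, 146–158.

Dortet-Bernadet, J.-L. (2005), "Bayesian Inference on Copulas and Tests of Independence," unpublished manuscript, as described by Ning and Shephard (2017).

Guillotte, S. and Perron, F. (2012), "Bayesian Estimation of a Bivariate Copula Using the Jeffreys Prior," *Bernoulli*, 18, 496–519.

Jerrum, M. and Snir, M. (1982), "Some Exact Complexity Results for Straight-Line Computations over Semirings," *Journal of the ACM*, 29, 874–897.

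Jukna, S. and Seiwert, H. (2020), "Approximation Limitations of Pure Dynamic Programming," *SIAM Journal on Computing*, 49, 170–205.

Khaled, M. A. and Kohn, R. (2017), "On Approximating Copulas by Finite Mixtures," arXiv:1705.10440.

Lavine, M. (1992), "Some Aspects of Pólya Tree Distributions for Statistical Modelling," *The Annals of Statistics*, 20, 1222–1235.

Ma, L. (2017), "Adaptive Shrinkage in Pólya Tree Type Models," *Bayesian Analysis*, 12, 779–805.

Martens, J. and Medabalimi, V. (2014), "On the Expressive Efficiency of Sum Product Networks," arXiv:1411.7717.

Ning, S. and Shephard, N. (2017), "A Nonparametric Bayesian Approach to Copula Estimation," arXiv:1702.07089.

Poon, H. and Domingos, P. (2011), "Sum-Product Networks: A New Deep Architecture," in *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence*.

Talagrand, M. (1995), "Concentration of Measure and Isoperimetric Inequalities in Product Spaces," *Publications Mathématiques de l'IHÉS*, 81, 73–205.

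Valiant, L. G., Skyum, S., Berkowitz, S., and Rackoff, C. (1983), "Fast Parallel Computation of Polynomials Using Few Processors," *SIAM Journal on Computing*, 12, 641–644.

Wong, W. H. and Ma, L. (2010), "Optional Pólya Tree and Bayesian Inference," *The Annals of Statistics*, 38, 1433–1459.

Wu, J., Wang, X., and Walker, S. G. (2014), "Bayesian Nonparametric Inference for a Multivariate Copula Function," *Methodology and Computing in Applied Probability*, 16, 747–763.
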